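# Lower Bounds for Optimal Treatment Regimes Under Parallel Trends Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many parallel trends assumptions it takes to learn an optimal dynamic treatment regime. Parallel trends is specific to a regime, and Shahn et al. (2022) identify the optimal regime by assuming it for every regime. We consider $K$ decisions, treatments with $r$ levels, covariates with $q$ levels, and the final outcome as utility. We assume only consistency, positivity, and parallel trends for a chosen family of regimes. Such a family identifies exactly the regimes in its linear span, and the smallest family that identifies the optimal regime has $1+(r-1)\sum_{m<K}(qr)^m$ members. With fewer, the minimax regret for outcomes in $[0,1]$ is at least $1/4$, and this constant is sharp. Our main result concerns trends that are parallel only to within $\delta$. We find the minimax regret for the best family of $N$ regimes, up to constants depending on $q$ and $r$, whenever $\log N$ exceeds a constant multiple of $K$. For binary treatments and covariates it is of order $\delta(K^2+u/\sqrt{\log u})$, where $u=\max\{2,2^K/\log N\}$. Keeping the regret within a polynomial in $K$ times $\delta$ therefore requires parallel trends for doubly exponentially many regimes.

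## 1 Introduction

In this paper, we ask how far the assumptions behind Difference in Differences (DiD) estimation of optimal treatment regimes can be weakened. Shahn et al. (2022) and Renson et al. (2023) showed that the mean outcome under a regime $g$ is identified if counterfactual trends *under $g$* are conditionally parallel. To identify the optimal regime, Shahn et al. assume this for all regimes and also rule out effect modification by unobserved confounders. They stress that this goes well beyond what DiD analyses usually assume. An analyst might hope instead to defend parallel trends for a manageable family of regimes, such as the static ones, and extrapolate to the rest.

We determine how well this can be done. Treatments and covariates take finitely many values, the utility is the final outcome, and no parametric or homogeneity restrictions are placed on the counterfactuals. The observed data distribution is known, so our lower bounds hold at every sample size.

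First, some extrapolation is possible, and we characterize it completely. Each regime can be written as a vector of indicators, and parallel trends for a family identifies precisely the regimes in its linear span. With binary treatments and covariates, $(4^K+2)/3$ well chosen regimes identify the optimal regime, and no smaller family does.

Second, for outcomes in $[0,1]$, falling short of this threshold by even one regime raises the minimax regret from $0$ to at least $1/4$. In the binary case, parallel trends for all $2^K$ static regimes leaves a minimax regret of exactly $1-2^{1-K}$, which is attained by choosing the best static regime.

Third, extrapolation is exponentially unstable. Suppose that trends are parallel only to within $\delta$. If this is assumed for all regimes, the minimax regret is of order $\delta K^2$. If it is assumed for only $e^{O(K)}$ regimes, however they are chosen, the minimax regret in the binary case is at least of order $\delta 2^K/K^{3/2}$. We prove a lower bound for every family size $N\ge3$, and a matching upper bound once $\log N$ exceeds a constant multiple of $K$. The rate takes three forms, according to whether the covariates have fewer, as many, or more levels than the treatment.

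Section 2 sets out notation and assumptions. Section 3 treats exactly parallel trends, and Section 4 treats approximately parallel trends. Section 5 compares our results with earlier work, and Section 6 concludes. Proofs are in the Appendix.

## 2 Notation, Assumptions, and Regret

### 2.1 Notation

Fix integers $q,r\ge2$ and $K\ge1$. We observe treatments $A_0,\dots,A_{K-1}\in\{0,\dots,r-1\}$, covariates $L_1,\dots,L_{K-1}\in\{0,\dots,q-1\}$, and outcomes $Y_0,\dots,Y_K$, with $(L_m,Y_m)$ preceding $A_m$. We work within one level of any baseline covariates. Overbars denote histories, $\Delta_k=Y_k-Y_{k-1}$, and $\log$ is the natural logarithm.

Let $H_m=(\bar L_m,\bar A_{m-1})$, with $H_0=\emptyset$ and $H_K=(H_{K-1},A_{K-1})$. For $m<K$, let $\mathcal H_m$ be the set of $(qr)^m$ possible values of $H_m$. A *regime* $g$ assigns a treatment $g(h)$ to every $h\in\mathcal H_0\cup\dots\cup\mathcal H_{K-1}$. It is *static* if $g(h)$ depends only on the time of $h$. The *continuation* $g^h$ is the restriction of $g$ to $h$ and the histories extending it.

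Counterfactuals under fixed treatments are $L_m(\bar a_{m-1})$ and $Y_k(\bar a_{k-1})$. Counterfactuals under regimes are defined from these by recursive substitution (Robins, 1986). The argument $(\bar a_{m-1},\underline g_m)$ means treatment $\bar a_{m-1}$ followed by $g$ from time $m$ on. The *value* of $g$ is $V(g)=E[Y_K(g)]$.

### 2.2 Assumptions

A *model* is a joint distribution of observed and counterfactual variables, with integrable outcomes, that satisfies the following.

**Consistency:** $L_m(\bar A_{m-1})=L_m$ and $Y_k(\bar A_{k-1})=Y_k$.

**Positivity:** Every value of $(\bar L_{K-1},\bar A_{K-1})$ has positive probability.

For $m<k$ and $h=(\bar l_m,\bar a_{m-1})$, the bias function of Shahn et al. (2022, Section 7) is

$$
c^g_{mk}(h,a)=E[\Delta_k(\bar a_{m-1},\underline g_m)\mid H_m=h,A_m=a]-E[\Delta_k(\bar a_{m-1},\underline g_m)\mid H_m=h,A_m=g(h)].
$$

For a nonempty family $\mathcal G$ of regimes, let $\mathcal M(\mathcal G,\delta)$ be the set of models satisfying

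$$
\textbf{Parallel Trends to Within }\delta:\quad |c^g_{mk}(h,a)|\le\delta\quad\text{for all }g\in\mathcal G\text{ and all }m<k,\ h,\ a. \tag{1}
$$

When $\delta=0$, this is their time-varying conditional parallel trends assumption for each $g\in\mathcal G$.

### 2.3 Regret

A decision rule maps the observed data distribution $P$ to a possibly random regime $\hat g$. Its regret is $\max_gV(g)-E[V(\hat g)]$, where the maximum is over *all* regimes. Let $R(\mathcal G,\delta)$ be the infimum over rules of the supremum of the regret over $\mathcal M(\mathcal G,\delta)$.

We will repeatedly use the following fact. If two models share the same $P$ and have value functions $v+F$ and $v-F$ for a constant $v$, then the two regrets of any rule sum to $\max F-\min F$. Hence in one of the models

$$
\text{regret}\ \ge\ (\max F-\min F)/2. \tag{2}
$$

### 2.4 Regimes as Vectors

For $h=(\bar l_m,\bar a_{m-1})$ with initial segments $h_0,\dots,h_{m-1}$, define

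$$
x_g(h)=\prod_{i<m}1\{g(h_i)=a_i\},\qquad x_g(h,a)=x_g(h)1\{g(h)=a\}.
$$

We call $h$ *compatible* with $g$ if $x_g(h)=1$. The compatible histories form a complete $q$-ary tree. The vector $x_g=(x_g(h,a))_{h,a}$ is the sequence form of $g$ (von Stengel, 1996).

Let $\mathcal F_K$ be the space of functions of $g$ that are linear in $x_g$. It contains the constants. Since $x_g(h,a)=\sum_{a'}x_g((h,a,l),a')$ for every $l$, it is spanned by the coordinates with $h\in\mathcal H_{K-1}$.

Let $p(l\mid h,a)=P(L_{m+1}=l\mid H_m=h,A_m=a)$, and let $p(h)$ be the product of these probabilities along $h$. Then $\sum_{h\in\mathcal H_m}x_g(h)p(h)=1$. The parallel trends g-formula of Renson et al. (2023) is

$$
\Phi(g)=E[Y_0]+\sum_{m=0}^{K-1}\sum_{h\in\mathcal H_m}x_g(h)p(h)E[\Delta_{m+1}\mid H_m=h,A_m=g(h)].
$$

**Lemma 1.** *In every model, $V$ and $\Phi$ belong to $\mathcal F_K$. As a function of the first $k-m$ decisions of $g^h$, $c^g_{mk}(h,a)$ belongs to $\mathcal F_{k-m}$. Moreover,*

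$$
V(g)-\Phi(g)=\sum_{0\le m<k\le K}\ \sum_{h\in\mathcal H_m}x_g(h)p(h)E[c^g_{mk}(h,A_m)\mid H_m=h]. \tag{3}
$$

Appendix A gives the proof.

## 3 Identification of Optimal Regimes Under Parallel Trends

### 3.1 Nonparametric Identification

Let $\mathcal G^\perp=\{f\in\mathcal F_K:f=0\text{ on }\mathcal G\}$. Call $\mathcal G$ *spanning* if $\mathcal G^\perp=\{0\}$, and put

$$
d=1+(r-1)\sum_{m=0}^{K-1}(qr)^m.
$$

**Theorem 1.** *Let $P$ be any observed data distribution with integrable outcomes that satisfies positivity. Consider the models in $\mathcal M(\mathcal G,0)$ that generate $P$.*

*(i) Their value functions are exactly the elements of $\Phi+\mathcal G^\perp$. Thus $V(g)$ is identified if $x_g$ is in the linear span of $\{x_{g'}:g'\in\mathcal G\}$, and can be any real number otherwise.*

*(ii) Some regime is optimal in all of these models if and only if $\mathcal G$ is spanning.*

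*(iii) The smallest spanning family has exactly $d$ members.*

Appendix A gives the proof and an explicit smallest family.

**Remark 1. Which families span.** Let $q=r=K=2$ and fix $a_0$. The vectors of the rules $A_1=L_1$ and $A_1=1-L_1$ have the same sum as those of $A_1=0$ and $A_1=1$. Parallel trends for any three of these rules therefore identifies the fourth, and $d=6$. Size alone is not enough, however. For $q=r=2$, the regimes that use only the current covariate number $2\cdot4^{K-1}\ge d$. Their last-time coordinates are tensor products and span only $2\cdot3^{K-1}$ dimensions, which is less than $d$ for $K\ge3$.

**Remark 2. Effect modification by unobserved confounders.** Theorem 1 does not use the homogeneity condition of Shahn et al. (2022, Section 5). In fact, that condition can stand in for all but one of the $d$ assumptions.

Suppose that every treatment is possible given $(H_m,\bar U_m)$. Suppose also that, for every $g$, the mean $Q_k(g)$ of $Y_k(\bar a_{m-1},\underline g_m)$ given $(H_m=h,A_m,\bar U_m)$ does not depend on $A_m$. Their condition then says that $Q_k(g)-Q_k(g')$ is free of $\bar U_m$ whenever $g$ and $g'$ differ only at $h$. Splicing continuations extends this to any pair with $g(h)\ne g'(h)$, and comparison with a third regime extends it to all pairs. Hence the mean difference between the trends under $g$ and $g'$, given $(H_m,A_m)$, is free of $A_m$. Parallel trends for one regime thus implies it for all. Our lower bounds measure the cost of doing without homogeneity.

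### 3.2 Bounded Outcomes

Theorem 1 allows arbitrarily large counterfactuals. With bounded outcomes, one might expect a nearly spanning family to yield a nearly optimal regime. Let $R_{[0,1]}(\mathcal G)$ be the minimax regret over those models in $\mathcal M(\mathcal G,0)$ whose outcomes all lie in $[0,1]$.

**Theorem 2.** *(i) If $\mathcal G$ is spanning, then $R_{[0,1]}(\mathcal G)=0$. Otherwise $R_{[0,1]}(\mathcal G)\ge1/4$, with equality for some family of $d-1$ regimes.*

*(ii) If $q=r$ and $\mathcal G$ consists of all static regimes, then $R_{[0,1]}(\mathcal G)=1-r^{1-K}$. Choosing the best static regime is minimax.*

Appendix B gives the proof. The constants are approached as one initial treatment becomes rare. With uniformly distributed treatments, the same constructions give the lower bounds multiplied by $1-1/r$.

## 4 Sensitivity to Violations of Parallel Trends

We now let $\delta>0$. If (1) holds for all regimes, then (3) gives $|V-\Phi|\le\delta K(K+1)/2$. For a smaller family, violations that are small on $\mathcal G$ can be large elsewhere. To quantify this, put

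$$
\rho=q/r,\qquad v_D=\sum_{i=0}^D\rho^i,\qquad \kappa_D=\frac{q^D}{\sqrt{v_D}}\qquad(D\ge0),
$$

and let $\kappa_D=1$ for $D<0$.

**Theorem 3.** *Let $N\ge3$, $\delta>0$, and $D=K-1-\lfloor\log_q\log N\rfloor$.*

*(i) Every family $\mathcal G$ of at most $N$ regimes satisfies*

$$
R(\mathcal G,\delta)\ \ge\ \frac{\delta}{8}\max\Big\{K^2,\ \frac{\kappa_D}{3q^{3/2}}\Big\}.
$$

*(ii) There is a constant $C$, depending only on $q$ and $r$, with the following property. If $\log N\ge CK$, there is a family $\mathcal G$ of at most $N$ regimes such that every model in $\mathcal M(\mathcal G,\delta)$ satisfies*

$$
\max_g|V(g)-\Phi(g)|\le C\delta(K^2+\kappa_D).
$$

*Maximizing $\Phi$ then has regret at most $2C\delta(K^2+\kappa_D)$.*

Appendices C and D give the proof. Thus, for $\log N\ge CK$,

$$
\min_{|\mathcal G|\le N}R(\mathcal G,\delta)\asymp\delta(K^2+\kappa_D).
$$

When $D\ge1$, the second term has the following order in terms of $u=q^K/\log N$.

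| Numbers of levels | Order of $\kappa_D$ |
|---|---|
| $q<r$ | $u$ |
| $q=r$ | $u/\sqrt{\log u}$ |
| $q>r$ | $u^{(1+\log_qr)/2}$ |

The three cases arise because the histories compatible with both a fixed regime and a random regime form a Galton–Watson process with mean offspring $\rho$. The process is subcritical, critical, or supercritical, respectively. Its upper tail governs how much any of $N$ regimes can reveal about a violation concentrated along another regime.

**Remark 3. Doubly exponential families are necessary.** Since $v_i\le v_{i+1}=1+\rho v_i\le qv_i$, we have

$$
\sqrt q\le\kappa_{i+1}/\kappa_i\le q\qquad(i\ge0). \tag{4}
$$

Hence $\kappa_D^2\ge q^D\ge q^{K-1}/\log N$. By part (i), a guarantee $R(\mathcal G,\delta)\le T\delta$ requires

$$
\log N\ge q^{K-4}/(576\,T^2).
$$

If $T$ is polynomial in $K$, then $N$ must be doubly exponential in $K$. Exact identification, by contrast, needs only $d\le(qr)^K$ regimes.

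**Remark 4. The unfavorable models are simple.** For any $0<B\le\delta\kappa_D/(3q^{3/2})$, Appendix C forces regret $B/8$ with a final outcome equal to $\pm B$. There is one time-invariant unobserved confounder, and it influences only the first treatment and the final outcome. Each treatment has probability at least $1/(2r)$ given the confounder, and the covariates are exogenous. The observed variables are mutually independent, so the data show no sign of confounding.

For example, take thirty binary decisions with binary covariates, so that $d<4\times10^{17}$. Assume parallel trends to within $10^{-5}$ for any $10^{100}$ regimes. Every rule still has regret at least $1/8$ in some such model with $Y_K=\pm1$.

## 5 Relation to Other Work

### 5.1 Estimands

The closest work is Section 5 of Shahn et al. (2022). That parallel trends for all regimes identifies every value, and hence the optimum, is immediate from their single-regime result and that of Renson et al. (2023). Dukes et al. (2026) extend the framework to marginal structural nested mean models for given dynamic strategies. These papers give sufficient conditions. We are not aware of an earlier characterization of the families that suffice, or of lower bounds in terms of family size.

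It has long been known that static regimes can be identified when dynamic regimes are not (Robins, 1986, 1997; Richardson and Robins, 2013). Dawid and Didelez (2008) showed that, under regularity conditions, a general graphical criterion for identification reduces to simple stability for the strategies needed in optimization. They note that their results do not give a necessary condition. Theorem 1 gives a necessary and sufficient condition for a different class of assumptions, namely regime-specific mean restrictions, and Theorem 2(ii) quantifies the gap between static and dynamic regimes.

Han (2024) and Alvarez and Ferrando (2026) partially identify optimal regimes or regime values under other assumptions. The randomized rule that attains $1/4$ in Theorem 2 is of the kind derived by Manski (2007).

### 5.2 Parallel Trends Assumptions

Callaway et al. (2024) strengthen parallel trends to cover nonzero doses, which is analogous to taking $\mathcal G$ to be the static regimes. Ghanem et al. (2022) and Renson et al. (2025) study the structural conditions under which parallel trends holds. Bias functions and identities like (3) go back to Robins et al. (2000), and Rambachan and Roth (2023) develop inference under bounded violations of parallel trends. Theorem 3 concerns how such bounds transfer from one regime to another.

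### 5.3 Approximation of Convex Bodies

Our proof of Theorem 3 determines, up to constants and for $\log N\ge CK$, how well the convex hull of the vectors $\pm x_g$ can be approximated using $N$ regimes. For an arbitrary compact set in $d$ dimensions, Barvinok (2014, Lemma 3.1) obtains an approximation factor of $3\sqrt d$ with $4d$ points, and he gives improvements with more points. General bounds of this kind do not provide a lower bound for this particular body. The random choice, union bound, and net arguments that we use are standard in that literature. The branching process estimates and the weights of Lemma 6 are what yield matching rates here.

## 6 Conclusion

With discrete treatments and covariates, parallel trends for all regimes can be replaced by parallel trends for $d$ regimes, and by no fewer. This reduction relies on the assumption holding exactly. If it holds only approximately, a guarantee that degrades polynomially with follow-up requires doubly exponentially many regimes.

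These are worst-case statements about unrestricted counterfactuals. They do not apply under the homogeneity condition of Remark 2, and need not apply under a correct parametric model. They suggest that DiD analyses of optimal regimes should be justified by such structural arguments, since defending regimes one at a time gives little protection. We have not determined the exact order of the regret for $d\le N<e^{CK}$, although the lower bound holds there.

# Appendix

## A Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* The claim for $\Phi$ follows from its definition. For $V$, take expectations in

$$
Y_K(g)=\sum_{\bar l,\bar a}x_g(\bar l,\bar a)\,1\{\bar L_{K-1}(\bar a)=\bar l\}\,Y_K(\bar a).
$$

On $\{H_m=h\}$, expand $\Delta_k(\bar a_{m-1},\underline g_m)$ in the same way over extensions $(a'_m,l'_{m+1},\dots,a'_{k-1})$ of $h$. Only extensions with $a'_m=g(h)$ contribute. In each term of $c^g_{mk}$, the condition $A_m=g(h)$ can therefore be written $A_m=a'_m$. The coefficients of $x_{g^h}$ are then free of $g$.

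For (3), fix $k$ and let $T_m(h)=E[\Delta_k(\bar a_{m-1},\underline g_m)\mid H_m=h]$. By consistency,

$$
T_m(h)-E[c^g_{mk}(h,A_m)\mid H_m=h]=\begin{cases}\sum_lp(l\mid h,g(h))\,T_{m+1}(h,g(h),l),&m<k-1,\\ E[\Delta_k\mid H_m=h,A_m=g(h)],&m=k-1.\end{cases}
$$

Iterate from $m=0$ and sum over $k$. ∎

*Proof of Theorem 1.*

**Part (i).** Lemma 1 gives $V-\Phi\in\mathcal G^\perp$. For the converse, we first build a model generating $P$ in which parallel trends holds for every regime.

Independently draw $\ell(h,a)\sim p(\cdot\mid h,a)$ and $\alpha(h)\sim P(A_m=\cdot\mid H_m=h)$ for all $h$ and $a$. Set

$$
L_{m+1}(\bar a_m)=\ell(H_m(\bar a_{m-1}),a_m),\qquad A_m=\alpha(H_m),
$$

and draw the observed outcomes from their conditional distribution given $H_K$ under $P$. With $\mu_k(H_k)=E[\Delta_k\mid H_k]$, define

$$
\Delta_k(\bar a_{k-1})=\mu_k(H_k(\bar a_{k-1}))+1\{\bar A_{k-1}=\bar a_{k-1}\}\{\Delta_k-\mu_k(H_k)\}.
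$$

Obtain the counterfactual outcomes by adding these increments to $Y_0$. Consistency holds.

Consider the intervention $(\bar a_{m-1},\underline g_m)$ given $H_m=h$. The first term depends only on draws $\ell$ at times $m$ and later, which are independent of $(H_m,A_m)$. The indicator in the second term is a function of $H_k$, so that term has mean zero given $H_k$, and hence given $(H_m,A_m)$. All bias functions therefore vanish, and $V=\Phi$.

Now take $f\in\mathcal G^\perp$ and write $f(g)=\sum_{h\in\mathcal H_{K-1}}x_g(h)\beta(h,g(h))$. Add to $Y_K(\bar a)$ the quantity

$$
\frac{1\{A_0\ne a_0\}}{P(A_0\ne a_0)}\cdot\frac{\beta(H_{K-1}(\bar a),a_{K-1})}{p(H_{K-1}(\bar a))}.
$$

This vanishes when $a_0=A_0$. It therefore changes neither the observed data nor any bias function with $m\ge1$. Under $g$, the history $H_{K-1}(g)$ equals $h$ with probability $x_g(h)p(h)$, independently of $A_0$. Thus the new value function is $\Phi+f$. The only bias function that changes is

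$$
c^g_{0K}(\emptyset,a)=1\{a\ne g(\emptyset)\}f(g)/P(A_0\ne g(\emptyset)),
$$

which is zero on $\mathcal G$. The second assertion of (i) follows by linear duality.

**Part (ii).** If $\mathcal G$ is spanning, then $V=\Phi$. Otherwise take a nonzero $f\in\mathcal G^\perp$. It is nonconstant because it vanishes on $\mathcal G$. For large $t$, the maximizers of $\Phi+tf$ maximize $f$ and those of $\Phi-tf$ minimize $f$. No regime does both.

**Part (iii).** The constant function and the coordinates $x_g(h,a)$ with $a\ne0$ are $d$ functions. They span $\mathcal F_K$, by induction on time. Indeed, $x_g(h,0)=x_g(h)-\sum_{a\ne0}x_g(h,a)$, and $x_g(h)$ is either $1$ or an earlier coordinate.

For $a\ne0$, let $g_{h,a}$ assign the treatments recorded in $h$ at the initial segments of $h$, assign $a$ at $h$, and assign $0$ elsewhere. For $a'\ne0$, we have $x_{g_{h,a}}(h',a')=1$ exactly when $(h',a')$ is an initial segment of $(h,a)$, possibly all of it. Order the regimes by time, starting with the untreated regime $\bar0$. The matrix of the $d$ functions evaluated at $\bar0$ and the $g_{h,a}$ is then triangular with unit diagonal. Hence $\dim\mathcal F_K=d$, these $d$ regimes are spanning, and no smaller family is. ∎

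## B Proof of Theorem 2

We first show that every element of $\mathcal F_K$ is a g-formula for an outcome with essentially the same range.

**Lemma 2.** *Suppose $f\in\mathcal F_K$ takes values in a bounded open interval $(s,t)$. There are strictly positive covariate probabilities $p$ and a function $y$ with values in $(s,t)$ such that*

$$
f(g)=\sum_{h\in\mathcal H_{K-1}}x_g(h)p(h)y(h,g(h)).
$$

*Proof.* For $K=1$, take $y=f$. For $K>1$, fix $a$. On regimes with $g(\emptyset)=a$ we can write $f(g)=\sum_lf_l(g^{(a,l)})$ with $f_l\in\mathcal F_{K-1}$. The continuations vary independently, so $\sum_l\min f_l>s$ and $\sum_l\max f_l<t$.

Choose open intervals $(s_l,t_l)$ containing the range of $f_l$ such that $\sum_ls_l=s$ and $\sum_lt_l=t$. Put

$$
p(l\mid\emptyset,a)=\frac{t_l-s_l}{t-s},\qquad \tilde f_l=s+\frac{f_l-s_l}{p(l\mid\emptyset,a)}.
$$

Then $\tilde f_l$ takes values in $(s,t)$, and $f=\sum_lp(l\mid\emptyset,a)\tilde f_l$ on these regimes. Apply the induction hypothesis to each $\tilde f_l$. ∎

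**Part (i).** The spanning case follows from Theorem 1. Otherwise, fix $\varepsilon,\eta\in(0,1)$ and choose $f\in\mathcal G^\perp$ and $g^*$ with $\max|f|=|f(g^*)|=1-\varepsilon$. Lemma 2 provides $p$ and $y$ with $|y|<1$.

Generate the covariates from $p$ as in Appendix A. Draw the treatments independently of each other and of the counterfactual covariates, with $P(A_0=g^*(\emptyset))=\eta$. Set all outcomes before time $K$ to zero. Given these variables, let $Y_K(\bar a)$ be Bernoulli with mean

$$
\tfrac12\pm\tfrac12\,1\{A_0\ne a_0\}\,y(H_{K-1}(\bar a),a_{K-1}).
$$

The two signs give the same $P$. The only bias function that can be nonzero is $c^g_{0K}(\emptyset,a)=\pm1\{a\ne g(\emptyset)\}f(g)/2$, so both models lie in $\mathcal M(\mathcal G,0)$. Their values are $\frac12\pm\frac12P(A_0\ne g(\emptyset))f(g)$. By (2), the regret is at least $(1-\eta)(1-\varepsilon)/4$. Let $\varepsilon,\eta\to0$.

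For equality, remove one $g_{h,a}$ with $h\in\mathcal H_{K-1}$ from the spanning family of Appendix A. Then $\mathcal G^\perp$ is one-dimensional and is spanned by $x_g(h,a)$. For $i=0,1$, let $g_i$ maximize $\Phi$ subject to $x_g(h,a)=i$. One of $g_0,g_1$ is optimal, and $v=V(g_0)=\Phi(g_0)$ is known. Choose $g_0$ with probability $v$ and $g_1$ otherwise. Since $V(g_1)\in[0,1]$, the regret is at most $v(1-v)\le1/4$.

**Part (ii).** Put $b=r^{1-K}$. Nonnegativity gives $Y_K(g)\le\sum_{\bar a:\,a_0=g(\emptyset)}Y_K(\bar a)$. The best static regime, which is identified, therefore has value at least $b\max_gV(g)$ and regret at most $1-b$.

For the lower bound, let the covariates be independent, uniform, and unaffected by treatment. Draw the treatments independently, with $P(A_0=0)=\eta$, and set earlier outcomes to zero. Fix $\sigma\in\{0,\dots,r-1\}^{K-1}$. If $a_0=A_0$, let $Y_K(\bar a)$ be an independent Bernoulli$(b)$ variable. Otherwise let

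$$
Y_K(\bar a)=1\{a_m\equiv L_m+\sigma_m\ (\mathrm{mod}\ r)\text{ for }1\le m<K\}.
$$

For a static regime both cases have mean $b$, so parallel trends holds at $m=0$. At later times only the first case is involved, so it holds there too. The distribution $P$ does not depend on $\sigma$.

For each $\sigma$, the regime that starts with $0$ and then assigns $L_m+\sigma_m$ modulo $r$ has value $1-\eta+\eta b$. Every fixed regime has average value $b$ over $\sigma$. Thus every rule has regret at least $(1-\eta)(1-b)$ for some $\sigma$. Let $\eta\to0$. ∎

## C Proof of Theorem 3(i)

Let $\chi(a,a')$ equal $1$ if $a=a'$ and $-1/(r-1)$ otherwise. Define

$$
S_m(g,g')=\sum_{h\in\mathcal H_m}x_g(h)x_{g'}(h)\chi(g(h),g'(h)).
$$

Throughout, $G$ is a random regime whose values $G(h)$ are independent and uniform. We have $|S_m|\le q^m=S_m(g,g)$ and $E[S_m(g,G)]=0$.

**Lemma 3.** *Let $|\mathcal G|\le N$, with $N$ and $D$ as in Theorem 3. There is a regime $g^*$ such that $f(g)=q^{1-K}S_{K-1}(g,g^*)$ satisfies*

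$$
\max_{g\in\mathcal G}|f(g)|\le3\sqrt2\,q^{3/2}/\kappa_D.
$$

*Proof.* If $D\le0$, use $|f|\le1$. Otherwise put $j=K-1-D$, so that $q^j\le\log N<q^{j+1}$.

Fix $g$ and $\lambda=\pm(2qv_D)^{-1/2}$. Write $1+\theta_m=E[\exp\{\lambda S_m(g,G)\}]$. This does not depend on $g$, and $\theta_m>0$ by Jensen's inequality. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\theta_0\le\lambda^2$. With probability $1/r$, the two regimes agree at time $0$, and $S_{m+1}$ is then a sum of $q$ independent copies of $S_m$. Otherwise $S_{m+1}=0$. Hence

$$
\theta_{m+1}=\{(1+\theta_m)^q-1\}/r. \tag{5}
$$

We claim that

$$
\rho^m/\theta_m\ge2q\sum_{i=m}^D\rho^i\qquad(0\le m\le D).
$$

This holds at $m=0$. If it holds at $m<D$, then $\theta_m\le1/(2q)$, and (5) gives $\theta_{m+1}\le\rho\theta_m/(1-q\theta_m)$. Thus $\rho^{m+1}/\theta_{m+1}\ge\rho^m/\theta_m-q\rho^m$, which proves the claim at $m+1$.

In particular, $\log(1+\theta_D)\le1$. By (5), $1+\theta_{m+1}\le(1+\theta_m)^q$, so $\log(1+\theta_{K-1})\le q^j\le\log N$. Markov's inequality and a union bound now give

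$$
\Pr\Big\{\max_{g\in\mathcal G}|S_{K-1}(g,G)|>3\log N/|\lambda|\Big\}\le2N\cdot N\cdot N^{-3}<1.
$$

Take $g^*$ outside this event and use $\log N<q^{j+1}$. ∎

**The term $\kappa_D$.** Take $g^*$ and $f$ from Lemma 3, and let $0<B\le\delta\kappa_D/(3q^{3/2})$. Let $U$ be uniform on $\{0,\dots,r-1\}$. Let $A_0$ equal $U$ with probability $1/2$ and be a fresh uniform draw otherwise. All covariates and later treatments are independent and uniform, and the covariates are unaffected by treatment. Put

$$
w(U,a)=\frac{r+1}{2r}-1\{U=a\},\qquad y(h,a)=x_{g^*}(h)\chi(a,g^*(h))\quad(h\in\mathcal H_{K-1}).
$$

Both functions are bounded by $1$ in absolute value. The mean of $y$ along the trajectory of $g$ is $f(g)$, and

$$
E[w(U,a)\mid A_0]=\tfrac12\,1\{A_0\ne a\}.
$$

Set earlier outcomes to zero. Using fresh noise, let $Y_K(\bar a)\in\{-B,B\}$ have conditional mean

$$
\pm B\,w(U,a_0)\,y(H_{K-1}(\bar a),a_{K-1}).
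$$

Under either sign, the observed $Y_K$ is uniform on $\{-B,B\}$ given $H_K$. The two models therefore share $P$.

Bias functions with $m\ge1$ vanish because $A_m$ is independent of the past and of the counterfactuals. Those with $k<K$ vanish trivially. The remaining one is

$$
c^g_{0K}(\emptyset,a)=\pm\tfrac B2\,1\{a\ne g(\emptyset)\}f(g),
$$

which is at most $\delta$ in absolute value on $\mathcal G$ by Lemma 3. The value functions are $\pm B\frac{r-1}{2r}f$. Since $f(g^*)=1$ and $E[f(G)]=0$, we have $\max f-\min f\ge1$. By (2), the regret is at least $B/8$.

**The term $K^2$.** Let all treatments and covariates be independent and uniform, with covariates unaffected by treatment. Set $Y_0=0$ and

$$
\Delta_k(\bar a)=\pm\delta\sum_{i<k}1\{a_i=1,\ A_i\ne1\}.
$$

All observed outcomes are zero. In $c^g_{mk}$, the terms with $i<m$ vanish, and those with $i>m$ are independent of $A_m$ given $H_m$. Hence $|c^g_{mk}|\le\delta$ for every regime. We have $V(\bar0)=0$ and $V(\bar1)=\pm\delta(1-1/r)K(K+1)/2$. By (2), the regret is at least $\delta K^2/8$. ∎

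## D Proof of Theorem 3(ii)

We show that $N$ independent copies of $G$ form a suitable family with positive probability. The main step is to write evaluation at any one regime as a weighted average over $G$, with weights of small mean absolute value.

Constants depend only on $q$ and $r$, and $C$ may change from line to line. Fix an integer $j\ge0$ with $M=q^j\ge K$, to be chosen at the end.

**Lemma 4.** *If $X\sim\mathrm{Binomial}(n,1/r)$ with $n\ge1$, and $0\le t\le n(1-1/r)$, then*

$$
\Pr(X\ge n/r+t)\ge\exp\{-C(1+t^2/n)\}.
$$

*Proof.* Stirling's formula, with the $\chi^2$ bound on relative entropy, gives

$$
\Pr(X=i)\ge C^{-1}n^{-1/2}\exp\{-C(i-n/r)^2/n\}\qquad(0\le i\le n).
$$

If $n/r+t+\sqrt n\le n$, sum this over the at least $\sqrt n/2$ integers in $[n/r+t,\ n/r+t+\sqrt n]$. Otherwise $t>n/2-\sqrt n$, so $n\le8+8t^2/n$. In that case $\Pr(X=n)=r^{-n}$ suffices. ∎

Fix a regime $g^*$. Let $Z_m$ count the histories in $\mathcal H_m$ compatible with both $G$ and $g^*$, and let $W_m$ count those among them at which the two regimes agree. Then $Z_0=1$ and $Z_{m+1}=qW_m$. Given the values of $G$ before time $m$, we have $W_m\sim\mathrm{Binomial}(Z_m,1/r)$. Also,

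$$
S_m:=S_m(G,g^*)=(rW_m-Z_m)/(r-1).
$$

**Lemma 5.** *There is a constant $c_0\in(0,1]$ such that, for $j<m<K$,*

$$
\Pr(Z_m\ge c_0Mv_{m-j})\ge e^{-CM}.
$$

*Proof.* Let $z_0=1$ and $0<z_{i+1}\le qz_i$. On $\{Z_i\ge z_i\}$, apply Lemma 4 with $n=Z_i$ and $t=(z_{i+1}/q-Z_i/r)_+$. Multiplying over $i$ gives

$$
\Pr(Z_m\ge z_m)\ge e^{-C(m+J)},\qquad J=\sum_{i<m}\frac{(z_{i+1}-\rho z_i)_+^2}{z_i}.
$$

Put $s=m-j$. Since $m\le M$, it suffices to find a sequence with $J\le CM$ and $z_m\ge c_0Mv_s$. Note that a run $1,q,\dots,q^i$ with $i\le j$ contributes at most $CM$ to $J$.

*Case $\rho<1$.* Stay at $1$ for $s$ steps, which contributes at most $s\le M$. Then multiply by $q$ for $j$ steps. This gives $z_m=M\ge(1-\rho)Mv_s$.

*Case $\rho>1$.* Multiply by $q$ for $j$ steps. Then multiply by $\rho$ for $s$ steps, which contributes nothing. This gives $z_m=M\rho^s\ge(1-1/\rho)Mv_s$.

*Case $\rho=1$.* Put $j'=j-\lfloor\log_qs\rfloor$, which is nonnegative because $s\le M$. Then $M/s\le q^{j'}\le qM/s$ and $s\le m-j'\le2s$. Multiply by $q$ for $j'$ steps, and continue with

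$$
z_{j'+i}=q^{j'}(1+i/3)^2.
$$

Successive ratios in this last stretch are at most $16/9<q$. Each of its at most $2s$ steps contributes at most $q^{j'}$, for a total of at most $2qM$. Finally, $z_m\ge Ms/9\ge Mv_s/18$. ∎

**Lemma 6.** *There is a constant $C_1\ge1$ with the following property. For every $n\le K$ and every regime $g^*$ with $n$ decisions, there is a function $\omega$ of $G$ such that*

$$
E[\omega f(G)]=f(g^*)\ \text{ for all }f\in\mathcal F_n,\qquad E|\omega|\le C_1\kappa_{n-1-j},\qquad|\omega|\le e^{C_1M}.
$$

*Proof.* Repeatedly substituting $x_g(h,a)=x_g(h)(1\{g(h)=a\}-1/r)+x_g(h)/r$, write any $f\in\mathcal F_n$ as a constant plus $\sum_{m<n}f_m$, where

$$
f_m(g)=\sum_{h\in\mathcal H_m}x_g(h)b(h,g(h)),\qquad\sum_ab(h,a)=0.
$$

The variable $f_m(G)$ depends only on the values of $G$ through time $m$. It has mean zero given the values before time $m$. We recover the early terms together and the later terms one at a time.

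*Times $m\le j$.* Consider the event that $G$ agrees with $g^*$ at every history compatible with $g^*$ through time $\min(j,n-1)$. Its probability is at least $r^{-2M}$. Let $\omega_0$ be its indicator divided by its probability. On this event, $f_m(G)=f_m(g^*)$ for $m\le j$, and the later terms have conditional mean zero. Hence $E[\omega_0f(G)]$ equals the constant plus $\sum_{m\le\min(j,n-1)}f_m(g^*)$.

*Times $j<m<n$.* Define $t=c_0M\sqrt{v_{m-j}}/2$ and the events

$$
\mathcal E=\{Z_m\ge c_0Mv_{m-j}\},\qquad\mathcal E'=\{W_m\ge Z_m/r+t\}.
$$

On $\mathcal E$ we have $t\le Z_m/2$ and $t^2/Z_m\le M$. Lemma 4 then gives $\Pr(\mathcal E'\mid Z_m)\ge e^{-CM}$. Let

$$
\zeta_m=\frac{1_{\mathcal E}}{\Pr(\mathcal E)}\Big\{\frac{1_{\mathcal E'}}{\Pr(\mathcal E'\mid Z_m)}-1\Big\},
$$

understood to be zero outside $\mathcal E$. Then $E|\zeta_m|\le2$, and $|\zeta_m|\le e^{CM}$ by Lemma 5. Since $S_m\ge t$ on $\mathcal E'$ and $E[S_m\mid Z_m]=0$,

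$$
E[\zeta_mS_m]\ge t. \tag{6}
$$

Like $f_m(G)$, the variable $\zeta_m$ depends only on values through time $m$ and has mean zero given the earlier ones. Therefore $E[\zeta_mf(G)]=E[\zeta_mf_m(G)]$. We compute this expectation one history $h\in\mathcal H_m$ at a time.

If $h$ is not compatible with $g^*$, then $G(h)$ is independent of $(\zeta_m,x_G(h))$, and $h$ contributes zero.

If $h$ is compatible with $g^*$, condition on the indicators $1\{G(h')=g^*(h')\}$ for all $h'$ compatible with $g^*$. These determine $\zeta_m$ and $x_G(h)$. Because $b(h,\cdot)$ sums to zero, the conditional mean of $b(h,G(h))$ is $b(h,g^*(h))\chi(G(h),g^*(h))$. Thus $h$ contributes

$$
b(h,g^*(h))\,E[\zeta_mx_G(h)\chi(G(h),g^*(h))].
$$

The indicators are independent and identically distributed on a complete $q$-ary tree. Automorphisms of this tree preserve $(Z_m,W_m)$, and hence $\zeta_m$, and they act transitively on its $q^m$ nodes at depth $m$. The last expectation is therefore the same for every such $h$, and equals $q^{-m}E[\zeta_mS_m]$. Summing over $h$,

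$$
E[\zeta_mf(G)]=q^{-m}E[\zeta_mS_m]\,f_m(g^*).
$$

*Combining the terms.* Take

$$
\omega=\omega_0+\sum_{j<m<n}\frac{q^m}{E[\zeta_mS_m]}\,\zeta_m.
$$

Then $E[\omega f(G)]=f(g^*)$. By (6), the coefficient of $\zeta_m$ is at most $2\kappa_{m-j}/c_0$. By (4), these coefficients sum to at most $C\kappa_{n-1-j}$, which gives the bound on $E|\omega|$. The bound on $|\omega|$ follows because $\kappa_{n-1-j}\le q^K\le e^{CM}$. ∎

*Completion of the proof.* Give $\mathcal F_n$ the supremum norm and put $\varepsilon_n=1/(4C_1\kappa_{n-1-j})$. If $\|f\|=1$, apply Lemma 6 at a maximizer of $|f|$ to obtain

$$
1\le2\varepsilon_nE|\omega|+e^{C_1M}\Pr\{|f(G)|\ge2\varepsilon_n\}.
$$

The first term is at most $1/2$, so the probability is at least $e^{-C_1M}/2$. By the usual volume bound, the unit sphere of $\mathcal F_n$ has an $\varepsilon_n$-net with at most $(3/\varepsilon_n)^d\le e^{CKd}$ points.

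Let $\mathcal G$ consist of $N$ independent copies of $G$. For each $h\in\mathcal H_m$ and $k>m$, their continuations from $h$ are independent uniform regimes over the $n=k-m$ decisions at times $m,\dots,k-1$. There are at most $Kd$ pairs $(h,k)$. Consider the event that, for some pair, some net point has absolute value below $2\varepsilon_n$ at all $N$ continuations. Its probability is at most

$$
Kd\,\exp\{CKd-Ne^{-C_1M}/2\}.
$$

Since $d\le(qr)^K$ and $K\le M$, this is less than $1$ whenever $\log N\ge C_2M$, for a suitable constant $C_2\ge1$. Fix $\mathcal G$ outside this event. Approximating by the net, we obtain, for every pair $(h,k)$,

$$
\|f\|\le\varepsilon_n^{-1}\max_{g\in\mathcal G}|f(g^h)|\qquad\text{for all }f\in\mathcal F_n.
$$

By Lemma 1, this applies to the bias functions. Every model in $\mathcal M(\mathcal G,\delta)$ thus satisfies $|c^g_{mk}|\le4C_1\delta\kappa_{k-m-1-j}$ for *every* regime $g$. By (4), $\kappa_{n-1-j}\le1+q^{-(K-n)/2}\kappa_{K-1-j}$. Substituting in (3),

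$$
\max_g|V(g)-\Phi(g)|\le4C_1\delta\sum_{n=1}^K(K-n+1)\kappa_{n-1-j}\le C\delta(K^2+\kappa_{K-1-j}).
$$

Finally, let $j$ be the largest integer with $C_2q^j\le\log N$. If $\log N\ge qC_2K$, then $q^j\ge K$, as required. This $j$ differs from $\lfloor\log_q\log N\rfloor$ by at most a constant, so (4) gives $\kappa_{K-1-j}\le C\kappa_D$. A maximizer of $\Phi$ has regret at most $2\max_g|V(g)-\Phi(g)|$, which completes the proof. ∎
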